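# Root-n estimation of structural failure time models when confounders are seen only at irregular visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time g-estimation was developed for irregularly spaced data, yet it uses the value of each time-varying confounder at every instant. We consider data in which the confounder is recorded at a few visits, and never at the moment treatment is stopped. Its unobserved current value drives treatment, censoring and the visits themselves through unknown smooth intensities, and it may modify the treatment effect. We show that the structural parameter can still be estimated at the root-$n$ rate, with uniformly valid confidence intervals. No model is fitted to the confounder process, which can be non-Markov, can jump, and can be as rough as a fractional Brownian motion of any index. The key step concerns the bridge function, whose existence is an assumption in proximal and shadow-variable methods: we prove that it exists, and is bounded, when visits can fall close together. The same method estimates counterfactual survival without a structural model. On a fixed grid of visits, however fine, the root-$n$ rate is unattainable.

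## 1 Introduction

Patients stop a treatment when their condition changes, and that condition both predicts survival and responds to the treatment. Structural failure time models (Robins & Tsiatis, 1991; Robins, 1992) were designed for such time-varying confounding, and Lok (2008) put them on a continuous-time footing. Yang, Pieper & Cools (2020) then built doubly robust estimators with inverse probability of censoring weights. Their aim was to analyse irregularly spaced data without forcing them onto a grid. Yang (2018) and Wang, Liu & Yang (2024) treat related models.

That aim has been met only in part. The estimators need the whole covariate path in three places: the compensator of the treatment process, the censoring weights, and the effect modifiers. Irregular data supply the path at a few visits. One must therefore suppose that the covariate is constant between visits, or that only its recorded values influence treatment, as do Rytgaard et al. (2022) and Pirondini et al. (2026). If patients give up a drug at home because of their condition that day, the confounder is missing at every treatment decision. Zhang, Joffe & Small (2011) posed this problem for fixed visit times. They showed that g-estimation can be inconsistent, and restored consistency under further conditions, such as a Markov property.

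Two lines of work come closest to a general solution. In hazard regression with sparse covariates, Cao et al. (2015) give weight to visits that fall near an event, and obtain a rate slower than root-$n$. Shadow-variable and proximal methods (D'Haultfœuille, 2010; Miao et al., 2018) replace a missing variable by a proxy. They reach the root-$n$ rate if a certain integral equation of the first kind has a solution, called a bridge function or representer. This condition is essentially necessary (Severini & Tripathi, 2012), and outside special cases it is assumed (Li et al., 2021; Ying, 2022; Díaz, 2026).

We prove that irregular visits supply the bridge. The proxy is the previous measurement together with its age. As the age tends to zero, the associated integral operator approaches the identity. Its errors can be corrected successively at shorter and shorter ages, and the corrections sum to a bounded exact solution. This gives root-$n$ inference for the structural failure time model with nonparametric treatment, visit and censoring intensities, all depending on the unobserved covariate value. We also exhibit a family of laws for which Poisson visits give the root-$n$ rate, while a fixed grid allows at best $n^{-\alpha/(2\alpha+1)}$. Here $\alpha\le1$ measures the continuity of the covariate.

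Several ingredients are borrowed. Visits serve as controls for events in Sun et al. (2021), where the covariate is also recorded at the event. Telescoping sums remove bias in Rhee & Glynn (2015). Our censoring weights adapt the Poisson estimator of an exponential integral (Beskos et al., 2006), and our nuisance estimators are minimax moment estimators (Dikkala et al., 2020). The observation that random sampling can reveal more than regular sampling goes back to Shapiro & Silverman (1960).

## 2 Notation, models, and assumptions

### 2.1 Notation

We observe $n$ independent and identically distributed subjects. Each starts a course of treatment lasting at most one unit of time, and may discontinue it permanently. Let $T$ be the failure time, and let $V$ be the earliest of discontinuation, failure and time 1. Put $A_t=1(t\le V)$ and $Y_t=1(t\le T)$, and let $N_V$ count discontinuation. Censoring is postponed to §4.

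The covariate process $L_t$ is left-continuous with values in $\mathcal L=[0,1]^q\times\mathcal S$, where $q\ge0$ and $\mathcal S$ is finite. Baseline covariates are constant components of $L$. The covariate is recorded at time 0 and at later visits in $(0,1]$, which are counted by $R(t)$. It is not recorded at any other time. Let $D_t$ be the time since the last measurement strictly before $t$, and let $Z_t$ be the value then recorded.

For a function on $\mathcal L$ or $[0,1]\times\mathcal L$, let $\|f\|_i$ be the largest supremum norm of its derivatives of order at most $i$ in the continuous arguments. These derivatives are required to be continuous. Integrals over $\mathcal L$ use Lebesgue measure times counting measure. Throughout, $B\ge1$ is a fixed bound, and $\lesssim$ hides constants that depend only on the fixed quantities in the assumptions.

### 2.2 Structural failure time model

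Let $U$ be the failure time had treatment been withheld. For a known bounded function $g:\mathcal L\to\mathbb R^p$, define
$$U_t(\psi)=\int_t^T\exp\{A_u\psi^{\mathrm T}g(L_u)\}\,du,\qquad U(\psi)=U_0(\psi).\tag{1}$$
The model of Yang et al. (2020) says that $U(\psi^*)$ and $U$ have the same law given any history. We call $g\equiv1$ the one-parameter model. We suppose that $\psi^*$ is interior to a compact convex set $\Psi$ and that $E(T^8)\le B$.

### 2.3 No unmeasured confounding

Let $\mathcal F_t$ be generated by $U(\psi^*)$ and the complete history up to $t$, including the unrecorded values of $L$. We state no unmeasured confounding directly in terms of $U(\psi^*)$, as in equation (3) of Yang et al. (2020).

**Assumption 1.** The processes $N_V$ and $R$ have no common jumps. Their $\mathcal F_t$-intensities on $(0,1]$ are
$$Y_tA_t\lambda_V(t,L_t)\quad\text{and}\quad Y_t\,\nu(t,L_t,A_t),$$
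for unknown functions with $\lambda_V\le B$ and $B^{-1}\le\nu\le B$.

Given only the recorded history, treatment may thus be confounded and visits informative. Both treatment and visits may change the later course of $L$. The restriction is that the intensities depend on the covariate through its current value. Section 5 shows that some such restriction is necessary.

### 2.4 Consecutive visits

Let $R_1$ count the visits made on treatment. If a random variable $y_t$, called a mark, is attached to each visit, put
$$Q_1(y)=E\int y_t\,dR_1(t).$$
This finite measure describes a visit drawn from the pool of all such visits. Under it we write $(t,D,Z,L)$ for $(t,D_t,Z_t,L_t)$, and $Q_1(\cdot\mid\cdot)$ for conditional expectation. Fix $\alpha\in(0,1]$ and set
$$k=\lfloor (q+1)/2\rfloor+1,\qquad r=\lfloor1/\alpha\rfloor+1,\qquad s=k+r.$$

**Assumption 2.** The following hold for $Q=Q_1$.

(a) For all intervals $I\subset(0,1]$ and all $\varepsilon\in(0,1]$, we have $Q(t\in I)\ge|I|^2/B$ and $Q(D\le\varepsilon\mid t)\ge\varepsilon/B$.

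(b) Given $t$ and $D=d$, the value $L$ has a density $\pi_{t,d}\ge1/B$ with $\|\pi_{t,d}\|_s\le B$.

(c) For $1\le i\le s$, the operators $K_{t,d}f(l)=Q\{f(Z)\mid t,D=d,L=l\}$ satisfy
$$\|K_{t,d}f\|_i\le B\|f\|_i,\qquad\|K_{t,d}f-f\|_{i-1}\le Bd^\alpha\|f\|_i.$$

This assumption concerns only the law of the observed data. It says that short gaps occur, that conditional laws vary smoothly with the covariate value, and that the covariate moves by about $d^\alpha$ on average in time $d$. It imposes no smoothness in $t$ or $d$ and no Markov property. Proposition 1 verifies it for a broad class of processes.

## 3 Semiparametric estimation

The compensator of $N_V$ cannot be computed from the data, even when $\lambda_V$ is known. We replace it by a sum over visits. Put
$$N_1=N_V,\quad\rho_1^*(t,l)=\frac{\lambda_V(t,l)}{\nu(t,l,1)};\qquad N_2(t)=\int_0^tA_uY_u\,du,\quad\rho_2^*(t,l)=\frac1{\nu(t,l,1)},$$
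with $R_2=R_1$ and $Q_2=Q_1$. We call the $\rho_j^*$ odds. By Assumption 1,
$$M_j(t)=N_j(t)-\int_0^t\rho_j^*(u,L_u)\,dR_j(u)\tag{2}$$
is an $\mathcal F_t$-martingale, and it involves only recorded values of $L$.

The odds cannot be estimated by ordinary regression, because $L$ is never seen at a discontinuation. Keeping only the discontinuations that follow a visit within time $\varepsilon$ suggests a bias of order $\varepsilon^\alpha$ and a variance of order $(n\varepsilon)^{-1}$. The following theorem removes this trade-off. All proofs are in the supplementary material.

**Theorem 1 (Existence of a bounded bridge).** Let $Q$ satisfy Assumption 2. Let $y$ be an integrable mark whose regression $\mu_t(l)=Q(y\mid t,L=l)$ satisfies $\|\mu_t\|_s\le B$ for all $t$. Let $\tau$ be either $t$ itself or the interval containing $t$ in a finite partition of $(0,1]$. Then there is a function
$$m(\tau,d,z)=\sum_{i\ge1}1(d\le2^{-i})\,m_i(\tau,z),\qquad\|m_i(\tau,\cdot)\|_k\lesssim2^{-\kappa i},$$
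such that
$$Q\{y-m(\tau,D,Z)\mid\tau,L\}=0.\tag{3}$$
The constant $\kappa>0$ and the implied constant do not depend on the partition.

We call a solution of (3) a bridge for $y$. It is computable at all times, including the time of discontinuation, and it takes the place of the outcome regression in doubly robust g-estimation.

**Theorem 2 (Identification and double robustness).** Let Assumptions 1 and 2 hold.

(i) Up to $Q_j$-null sets, $\rho_j^*$ is the only bounded function $\rho(t,l)$ such that, for all bounded $h$,
$$E\int h(t,D_t,Z_t)\{dN_j-\rho\,dR_j\}=0.$$

(ii) In the one-parameter model, if discontinuation has positive probability, then
$$\exp(\psi^*)=\frac{E\{(T-V)M_1(1)\}}{E\int(V-t)\rho_1^*(t,L_t)\,dR_1(t)}.$$

(iii) For bounded $m$ and $\rho$, the variable
$$\int\{U_t(\psi^*)-m(t,D_t,Z_t)\}\{dN_1-\rho\,dR_1\}$$
has mean zero if either $\rho=\rho_1^*$ or $m$ is a bridge for $U_t(\psi^*)$ with $\tau=t$.

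## 4 Censoring

### 4.1 Inverse probability weighting from visits

Now let subjects be lost to follow-up at a time $C\in(0,1]\cup\{\infty\}$. The failure time is ascertained for those not lost during the course. Put $X=\min(T,C)$ and $Y_t=1(t\le X)$, stop $N_V$ and $R$ at $X$, and let $N_C$ count observed censoring. The filtration now also contains the censoring history.

**Assumption 3.** The process $N_C$ has no jumps in common with $N_V$ or $R$. Its $\mathcal F_t$-intensity on $(0,1]$ is $Y_t\lambda_C(t,L_t,A_t)$, with $\lambda_C\le B$. Assumption 2 also holds for the visits made off treatment.

Let $N_3$ and $N_4$ count censoring on and off treatment, and let $R_3=R_1$ and $R_4$ count visits on and off treatment. Let $\rho_3^*$ and $\rho_4^*$ be $\lambda_C/\nu$ in these two states, and define $Q_j$ and $M_j$ as before. Without censoring, the indices 3 and 4 are dropped.

For candidate odds $\rho=(\rho_1,\dots,\rho_4)$, write $\rho_C(v)$ for $\rho_3(v,L_v)$ if $A_v=1$ and for $\rho_4(v,L_v)$ otherwise. Define
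$$w(t,u)=\prod_{\text{visits }v\in(t,u)}\{1+\rho_C(v)\},$$
$$\widetilde U_t(\psi,\rho)=\int_t^Xw(t,u)\,du+\int_{(t,1]}w(t,u)\{e^{\psi^{\mathrm T}g(L_u)}-1\}\rho_2(u,L_u)\,dR_1(u).$$
The weights pass the mass of censored subjects to subjects who attend a visit in the same state. The second integral samples the effect modifier at visits. Let $c_t\in\mathbb R^p$ be a bounded process that is predictable from the recorded data, for instance $c_t=g(Z_t)$, and put
$$G(\psi,\rho)=\int c_t\,\widetilde U_t(\psi,\rho)\{dN_1(t)-\rho_1(t,L_t)\,dR_1(t)\}.\tag{4}$$

**Theorem 3.** Under Assumptions 1 and 3, $E\{G(\psi^*,\rho^*)\}=0$. In the one-parameter model with $c_t=1$,
$$E\{G(\psi,\rho^*)\}=-(e^\psi-e^{\psi^*})\,E\int\rho_1^*(t,L_t)\int_t^1w(t,u)A_uY_u\,du\;dR_1(t).\tag{5}$$

The function $G$ is a polynomial in the values of the odds at the subject's visits. Let $y_{j,t}(\psi,\rho)$ be its partial derivative with respect to the value $\rho_j(t,L_t)$. We cancel the effect of estimating $\rho$ by using
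$$\Phi(\psi,\rho,m)=G(\psi,\rho)+\sum_j\int m_j(t,D_t,Z_t)\{dN_j(t)-\rho_j(t,L_t)\,dR_j(t)\},$$
where $m_j$ is an estimated bridge for $y_j$.

Let $\mathcal H$ be the $L^2$ Sobolev space of order $k$ on $\mathcal L$. Let $\mathcal M$ be the Hilbert space of sequences $(f_i)_{i\ge1}$ in $\mathcal H$ with squared norm $\sum_ii^2\|f_i\|_{\mathcal H}^2$. We read such a sequence as the function $\sum_i1(d\le2^{-i})f_i(z)$. Define $\mathcal H'$ and $\mathcal M'$ in the same way for functions that also depend on $t\in[0,1]$.

Split the sample into halves, with empirical measures $\mathbb P_1$ and $\mathbb P_2$. Minimization below means a measurable choice within $1/n$ of the infimum. The integer $\beta$ is specified in Assumption 4.

**Step 1.** For each $j$, let $\hat\rho_j$ minimize, over $\|\rho\|_\beta\le B$,
$$\sup_{\|h\|_{\mathcal M'}\le1}\Big|\mathbb P_1\int h(t,D_t,Z_t)\{dN_j-\rho(t,L_t)\,dR_j\}\Big|.$$

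**Step 2.** Let $\tilde\psi$ minimize $|\mathbb P_1G(\psi,\hat\rho)|$ over $\Psi$. Put $\hat J=\mathbb P_1\partial_\psi G(\tilde\psi,\hat\rho)$.

**Step 3.** Divide $(0,1]$ into $\lceil n^{1/3}\rceil$ equal intervals $I$. For each $j$ and each coordinate $\hat y_t$ of $y_{j,t}(\tilde\psi,\hat\rho)$, choose functions $m_I\in\mathcal M$ to minimize
$$\sum_I\sup_{\|f\|_{\mathcal H}\le1}\Big|\mathbb P_1\int_I\{\hat y_t-m_I(D_t,Z_t)\}f(L_t)\,dR_j\Big|+n^{-1/4}\max_I\|m_I\|_{\mathcal M}.\tag{6}$$
The corresponding coordinate of $\hat m_j(t,\cdot,\cdot)$ is $m_I$ for $t\in I$.

**Step 4.** With $\hat\Phi=\Phi(\tilde\psi,\hat\rho,\hat m)$, put $\hat\psi=\tilde\psi-\hat J^{-1}\mathbb P_2\hat\Phi$.

### 4.2 Asymptotic theory and variance estimation

**Assumption 4.**

(a) The odds satisfy $\|\rho_j^*\|_\beta\le B$ for an integer $\beta>q+3k+3+(q+1)/\alpha$.

(b) For all $j$ and $t$, each coordinate of $l\mapsto Q_j\{y_j(\psi^*,\rho^*)\mid t,L=l\}$ has $\|\cdot\|_s$-norm at most $B$.

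(c) For all $\psi\in\Psi$, $|E\{G(\psi,\rho^*)\}|\ge|\psi-\psi^*|/B$.

Parts (a) and (b) are smoothness conditions. Part (c) is the usual identification condition for an estimating equation, and it makes $J=E\{\partial_\psi G(\psi^*,\rho^*)\}$ invertible. By (5), it holds for some $B$ in the one-parameter model with $c_t=1$ whenever discontinuation has positive probability.

**Theorem 4 (Root-$n$ inference).** Uniformly over all laws that satisfy Assumptions 1–4 with the same constants,
$$\hat\psi-\psi^*=-J^{-1}\mathbb P_2\Phi(\psi^*,\rho^*,\hat m)+o_p(n^{-1/2})=O_p(n^{-1/2}).\tag{7}$$
Suppose also that the eigenvalues of $\operatorname{var}\Phi(\psi^*,\rho^*,m)$ are at least $1/B$ for every bounded $m$. Put $\hat\Sigma=\hat J^{-1}\mathbb P_2(\hat\Phi\hat\Phi^{\mathrm T})(\hat J^{-1})^{\mathrm T}$. Then, again uniformly,
$$(n/2)^{1/2}\,\hat\Sigma^{-1/2}(\hat\psi-\psi^*)\to\mathcal N(0,I_p)\quad\text{in distribution}.$$

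**Remark 1.** Assumption 4(a) is used only to prove
$$\max_j\|\hat\rho_j-\rho_j^*\|_k=o_p(n^{-1/4}).\tag{8}$$
Any estimator from the first half of the sample with this property can replace Step 1. The variance condition holds if the mean conditional variance of $G(\psi^*,\rho^*)$, given the record up to time 1, has eigenvalues at least $1/B$. This is because $\Phi-G$ is a function of that record.

The next result shows that the smoothness conditions allow rough, non-Markov covariates that predict survival and respond to treatment. Let $g$ depend only on the discrete part of $L$, take $c_t=g(Z_t)$, and generate data as follows.

1. Draw $U$ and, for each possible discontinuation time $v\in(0,1]\cup\{\infty\}$, left-continuous paths $\xi^v$ in $\mathbb R^q$ and $\zeta^v$ in $\mathcal S$. The paths are jointly measurable in $v$ and agree with $(\xi^\infty,\zeta^\infty)$ up to time $v$.
2. Independently draw an intercept $b$ with $q$ independent standard logistic coordinates.
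3. Put $L_t=(\operatorname{expit}(b+\xi_t^v),\zeta_t^v)$ at the realized $v$. Generate events from the intensities in Assumptions 1 and 3, and solve $U(\psi^*)=U$ for $T$.

**Proposition 1.** Suppose that $E(U^8)\lesssim1$, and that the intensities are bounded away from zero and uniformly bounded in $\|\cdot\|_s$ as functions of $l$. Censoring may also be absent. Put $u_0=\max\{1,\sup_l e^{\psi^{*\mathrm T}g(l)}\}$. Suppose that for each $\kappa>0$, uniformly in $v$, in $t,u\in[0,1]$ and in $z\in\mathcal S$,
$$P(\zeta_t^v=z,\,U>u_0)\gtrsim1,\qquad Ee^{\kappa\|\xi^v\|_\infty}\lesssim1,$$
$$E\big[e^{\kappa\|\xi^v\|_\infty}\{|\xi_t^v-\xi_u^v|+1(\zeta_t^v\ne\zeta_u^v)\}\big]\lesssim|t-u|^\alpha.\tag{9}$$
Then Assumption 2 holds on and off treatment, and Assumption 4(b) holds, with $B$ depending only on these bounds.

For example, $\xi^v$ may be a fractional Brownian motion of any index $\alpha\in(0,1)$, plus a uniformly bounded and Lipschitz drift that depends on $U$ and $v$.

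The method also applies without a structural model. Let $T^{(1)}$ be the failure time under uninterrupted treatment, with the usual consistency: $\min(T,t)=\min(T^{(1)},t)$ for subjects who have not discontinued by $t$. Fix $t_0\le1$, let $\Psi=[0,1]$, and replace (4) by
$$G(\psi,\rho)=1\{X>t_0,\,N_1(t_0)=0\}\prod_{\text{visits }v\in(0,t_0]}\{1+\rho_1(v,L_v)+\rho_3(v,L_v)\}-\psi.\tag{10}$$

**Corollary 1.** Let Assumptions 1–3 hold with $T^{(1)}$ in place of $U(\psi^*)$ in the filtration, and let Assumption 4(a,b) hold for (10). If $\psi^*=P(T^{(1)}>t_0)$ is bounded away from 0 and 1, then both conclusions of Theorem 4 hold for this $\psi^*$.

## 5 Regularly spaced visits

The next theorem shows that the root-$n$ rate is due to the irregular spacing. It also shows that the restriction on memory in Assumption 1 cannot simply be removed.

**Theorem 5.** Fix $\alpha\in(0,1]$ and a finite grid in $[0,1]$ containing 0. There is a family of laws $\{P_\varepsilon:0\le\varepsilon\le\varepsilon_0\}$ in the one-parameter model, with a binary covariate, no censoring and $e^{\psi^*}=1+\varepsilon$, that has the following properties.

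(i) If visits follow an independent Poisson process of rate one, then Assumptions 1, 2 and 4 hold with constants free of $\varepsilon$. Hence $\hat\psi-\psi^*=O_p(n^{-1/2})$ uniformly.

(ii) If visits take place on the grid, then for some $\kappa>0$, all large $n$ and every estimator $\check\psi$,
$$\sup_\varepsilon P_\varepsilon\big\{|\check\psi-\psi^*|\ge\kappa n^{-\alpha/(2\alpha+1)}\big\}\ge1/4.$$

Moreover, if $\lambda_V$ may depend on the whole past of $L$, then no estimator is uniformly consistent. This is so even with Poisson visits, hazards in $[1/2,3]$ and a binary covariate satisfying (9) with $\alpha=1/2$.

## 6 Discussion

Under Assumptions 1–4, unrecorded covariate values between irregular visits do not slow the rate of causal inference. This has a consequence for design. In large samples and in the worst case, one randomly timed follow-up visit per subject, on average, gives a better rate than any fixed schedule.

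Several questions remain open. We have not derived the efficiency bound, and the orders of smoothness are sufficient but not optimized. The results are asymptotic, and the constants in Theorem 1 can be large for very rough covariates. We assume that visits record all covariates without error and do not coincide with discontinuation. Finally, Theorem 4 requires the failure times of those not lost during the course, much as Yang et al. (2020) require positivity over the support of $T$. Corollary 1 needs follow-up only to $t_0$.

# Supplementary Material

All stochastic orders below hold along any sequence of laws satisfying the assumptions with fixed constants, which gives the stated uniformity. We write $P$ for expectation over a new subject with estimated quantities held fixed. Because $R$ has intensity at most $B$, we have $Ee^{\kappa R(1)}\le\exp\{B(e^\kappa-1)\}$ for all $\kappa>0$. Together with $E(T^8)\le B$, this makes all the stochastic integrals below true martingales.

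## S1 A lemma

Since $k>(q+1)/2$, point evaluations on $\mathcal H$ and $\mathcal H'$ are uniformly bounded by Sobolev embedding. The same holds on $\mathcal M$ and $\mathcal M'$, by the Cauchy–Schwarz inequality and $\sum i^{-2}<\infty$. Also $\|f\|_{\mathcal H}\lesssim\|f\|_k$, and likewise for $\mathcal H'$.

**Lemma S1.** Let $f_1$ and $f_2$ range over the unit balls of two of these spaces. Let $a(f_1,f_2)=\int f_1(x_1)f_2(x_2)\,d\mu(x_1,x_2)$, where $\mu$ is a signed measure determined by one subject's data, with total variation $|\mu|$. Then
$$E\sup_{f_1,f_2}|(\mathbb P_1-P)a(f_1,f_2)|^2\lesssim n^{-1}E|\mu|^2.$$
The same bound holds with $f_2$ omitted.

*Proof.* The form $a$ is an integral of tensor products of evaluation functionals, so its Hilbert–Schmidt norm is $\lesssim|\mu|$. The supremum is at most the Hilbert–Schmidt norm of $(\mathbb P_1-P)a$. This is an average of $n/2$ independent centred elements of a Hilbert space, whose variances add. ∎

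## S2 Proof of Theorem 1

Fix a value of $\tau$. For $\varepsilon\in(0,1]$ define
$$\mathcal A_\varepsilon f(l)=Q\{\pi_{t,D}(l)\,K_{t,D}f(l)\mid\tau,D\le\varepsilon\},\qquad p_\varepsilon=\mathcal A_\varepsilon1,$$
where the average is over $(t,D)$ with $l$ fixed. For bounded $\varphi$,
$$Q\{f(Z)\varphi(L)\mid\tau,D\le\varepsilon\}=\int\varphi\,\mathcal A_\varepsilon f\,dl.\tag{S1}$$
By Assumption 2(b), $p_\varepsilon\ge1/B$ and $\|p_\varepsilon\|_s\le B$, so $\|1/p_\varepsilon\|_s\lesssim1$.

*An approximate inverse.* Division by $p_\varepsilon$ inverts $\mathcal A_\varepsilon$ up to the error
$$\mathcal E_\varepsilon f=f-\mathcal A_\varepsilon(f/p_\varepsilon)=Q\{\pi_{t,D}\,(\mathrm{Id}-K_{t,D})(f/p_\varepsilon)\mid\tau,D\le\varepsilon\}.$$
Assumption 2(c) and the Leibniz rule give, for $1\le i\le s$,
$$\|\mathcal E_\varepsilon f\|_i\lesssim\|f\|_i,\qquad\|\mathcal E_\varepsilon f\|_{i-1}\lesssim\varepsilon^\alpha\|f\|_i.$$
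Put $\mathcal W_\varepsilon f=p_\varepsilon^{-1}\sum_{i=0}^{r-1}\mathcal E_\varepsilon^if$. Then
$$\mathcal A_\varepsilon\mathcal W_\varepsilon f=(\mathrm{Id}-\mathcal E_\varepsilon)\sum_{i=0}^{r-1}\mathcal E_\varepsilon^if=f-\mathcal E_\varepsilon^rf.\tag{S2}$$
Since $s=k+r$, there is a constant $\kappa_1\ge1$, free of $\varepsilon$ and $\tau$, such that
$$\|\mathcal E_\varepsilon^rf\|_s\le\kappa_1\|f\|_s,\qquad\|\mathcal E_\varepsilon^rf\|_k\le\kappa_1\varepsilon^{r\alpha}\|f\|_s,\qquad\|\mathcal W_\varepsilon f\|_k\le\kappa_1\|f\|_k.\tag{S3}$$

*Iteration over shorter gaps.* Because $r\alpha>1$, we can fix $\theta=2^{-i_0}$, with $i_0$ a positive integer, so that $\kappa_1\theta^{r\alpha-1}\le1/2$. Let $f_0(l)=Q\{\pi_{t,D}(l)\mu_t(l)\mid\tau\}$. Then $\|f_0\|_s\lesssim1$ and $Q\{y\varphi(L)\mid\tau\}=\int\varphi f_0\,dl$. For $h\ge1$ put
$$f_h=\mathcal E_{\theta^h}^rf_{h-1},\qquad a_h=\frac{\mathcal W_{\theta^h}f_{h-1}}{Q(D\le\theta^h\mid\tau)}.$$
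The first bound in (S3) gives $\|f_h\|_s\le\kappa_1^h\|f_0\|_s$. The second then gives
$$\|f_h\|_k\le(\kappa_1\theta^{r\alpha})^h\|f_0\|_s\qquad(h\ge0).$$
By the third bound and Assumption 2(a),
$$\|a_h\|_k\le B\theta^{-h}\kappa_1(\kappa_1\theta^{r\alpha})^{h-1}\|f_0\|_s\le B\theta^{-r\alpha}2^{-h}\|f_0\|_s.$$
Thus $m=\sum_{h\ge1}1(d\le\theta^h)a_h(z)$ has the stated form, with $\kappa=1/i_0$. The explicit construction makes it measurable in $\tau$. By (S1) and (S2),
$$Q\{1(D\le\theta^h)a_h(Z)\varphi(L)\mid\tau\}=\int\varphi\,(f_{h-1}-f_h)\,dl.$$
The series for $m$ converges uniformly and $\|f_h\|_0\to0$. Summing over $h$ gives $Q\{m\varphi(L)\mid\tau\}=\int\varphi f_0\,dl$, which is (3). ∎

## S3 Proof of Theorem 2

(i) The true odds satisfy the equations because (2) is a martingale. If $\rho$ also satisfies them, then $\delta=\rho-\rho_j^*$ obeys $Q_j\{h(t,D,Z)\delta(t,L)\}=0$ for all bounded $h$. For smooth $f$, Theorem 1 and rescaling give a bounded bridge $m$ for $f(L)$ with $\tau=t$. For bounded $\varphi$,
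$$Q_j\{\varphi(t)f(L)\delta\}=Q_j\{\varphi(t)m\delta\}=0.$$
Hence $\delta=0$ almost everywhere.

(iii) On $\{t\le T\}$, the process $U_t(\psi^*)$ equals $U(\psi^*)$ minus an integral over $[0,t]$, so it is predictable. The mean in question is therefore
$$Q_1[\{U_t(\psi^*)-m\}(\rho_1^*-\rho)].$$
This vanishes in either case.

(ii) Apply (iii) with $m=0$ and $\rho=\rho_1^*$. Substitute $U_t(\psi)=e^\psi(V-t)+T-V$ and use $\int(V-t)\,dN_1=0$. For the denominator, note that $E\int\rho_1^*\,dR_1=EN_1(1)>0$. Almost surely no visit occurs at $V$, because $T$ is a predictable time and $R$ has no jump in common with $N_V$. So the denominator is positive. ∎

## S4 Proof of Theorem 3

Use the true odds and put
$$\Lambda(u)=\{1-N_C(u)\}\prod_{\text{visits }v\in(0,u]}\{1+\rho_C^*(v)\}.$$
Then $d\Lambda(u)=-\Lambda(u-)\,d(M_3+M_4)(u)$ and $\Lambda\le(1+B^2)^{R(1)}$. So $\Lambda$ is a martingale, constant after time 1.

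Let $S$ be the $i$th jump time of $N_1+R_1$, and work on $\{S<\infty\}$. There $\Lambda(S)\ge1$, and for $u>S$,
$$w(S,u)Y_u=1(u\le T)\,\Lambda(u-)/\Lambda(S).$$
The compensator of $\rho_2^*\,dR_1$ is $A_uY_u\,du$. Consequently
$$E\{\widetilde U_S(\psi,\rho^*)\mid\mathcal F_S\}=E\Big\{\int_S^T\frac{\Lambda(u-)}{\Lambda(S)}e^{A_u\psi^{\mathrm T}g(L_u)}\,du\,\Big|\,\mathcal F_S\Big\}.\tag{S4}$$
The rest of the integrand is adapted, so Fubini's theorem and the martingale property let us replace $\Lambda(u-)$ by $\Lambda(1)$. The right side becomes $E\{\Lambda(1)U_S(\psi)\mid\mathcal F_S\}/\Lambda(S)$. At $\psi=\psi^*$ this equals $U_S(\psi^*)$, because that variable is $\mathcal F_S$-measurable.

Multiply by $c_S$ times the jump of $M_1$ at $S$, sum over $i$, and take expectations. This gives
$$EG(\psi^*,\rho^*)=E\int c_tU_t(\psi^*)\,dM_1(t)=0.$$

In the one-parameter model, the values of (S4) at $\psi$ and $\psi^*$ differ by
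$$(e^\psi-e^{\psi^*})\,E\Big\{\int_S^1w(S,u)A_uY_u\,du\,\Big|\,\mathcal F_S\Big\}.$$
The integral is zero when $S$ is a discontinuation, which gives (5). ∎

## S5 Proof of (8)

Fix $j$, and put $\delta=\hat\rho_j-\rho_j^*$ and $Q=Q_j$. By Lemma S1, the criterion in Step 1 is uniformly within $O_p(n^{-1/2})$ of its population version, which vanishes at $\rho_j^*$. Hence
$$\Xi=\sup_{\|h\|_{\mathcal M'}\le1}|Q(h\delta)|=O_p(n^{-1/2}).$$

Let $\sigma=\|\delta\|_0$. We may suppose that $\sigma>0$ and, by symmetry, that $\delta$ attains the value $+\sigma$. The Landau–Kolmogorov inequality on a cube states that $\|f\|_i\lesssim\|f\|_0^{1-i/\beta}\|f\|_\beta^{i/\beta}$ for $0\le i\le\beta$. Since $\|\delta\|_\beta\le2B$, it gives
$$\|\delta\|_i\lesssim\sigma^{1-i/\beta}.\tag{S5}$$
Taking $i=1$ shows that $\delta\ge\sigma/2$ on a box $I\times I'\subset[0,1]\times\mathcal L$ of side $\eta\asymp\sigma^{1/\beta}$, with $\eta\le1$. Here $I'$ lies within one level of $\mathcal S$.

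Take smooth $[0,1]$-valued functions $\varphi_1(t)$ and $\varphi_2(l)$, supported in $I$ and $I'$ and equal to one on the concentric boxes of half the side. They can be chosen with $\|\varphi_2\|_1\lesssim\eta^{-1}$ and $\|\varphi_1\varphi_2\|_k\lesssim\eta^{-k}$. For $t\in I$ and $d\le\varepsilon$, Assumption 2(b,c) gives constants $\kappa_2,\kappa_3>0$ with
$$\int\pi_{t,d}\,\delta(t,\cdot)K_{t,d}\varphi_2\,dl\ge\int\pi_{t,d}\,\delta(t,\cdot)\varphi_2\,dl-\sigma\|K_{t,d}\varphi_2-\varphi_2\|_0\ge\sigma(\kappa_2\eta^q-\kappa_3\varepsilon^\alpha/\eta).$$

Let $\varepsilon=2^{-i}$, where $i\ge1$ is the smallest integer for which the last bracket is at least $\kappa_2\eta^q/2$. Then $\varepsilon\gtrsim\eta^{(q+1)/\alpha}$ and $i\lesssim\eta^{-1}$. For $h=1(d\le\varepsilon)\varphi_1(t)\varphi_2(z)$, Assumption 2(a) yields
$$Q(h\delta)\gtrsim\sigma\eta^{q+2}\varepsilon,\qquad\text{while}\qquad\|h\|_{\mathcal M'}\lesssim\eta^{-k-1}.$$
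Thus $\Xi\gtrsim\sigma^{1+\gamma/\beta}$, where $\gamma=q+k+3+(q+1)/\alpha$. By (S5),
$$\|\delta\|_k=O_p\big(n^{-(\beta-k)/(2\beta+2\gamma)}\big).$$
The exponent exceeds $1/4$ because $\beta>\gamma+2k$. ∎

## S6 Proof of Theorem 4

*An envelope.* With $N=R(1)$, the function $G$ is a sum of at most $(N+1)(2N+1)$ terms. Each term is the product of $c_t$, at most $N+2$ affine functions of single odds values, and either a time length at most $T$ or a factor $e^{\psi^{\mathrm T}g}-1$.

Let $\psi\in\Psi$ and let the odds values be bounded by $B^2+1$. Then $|G|$, plus the sum of the absolute values of all first and second partial derivatives in $\psi$ and the odds values, is at most
$$\bar G=\kappa_4^{N+1}(1+T),\qquad\text{with }E\bar G^4\lesssim1,\tag{S6}$$
for a constant $\kappa_4\ge2$. Apart from Assumption 4, the rest of the proof uses only two properties of $G$: the bound (S6), and $EG(\psi^*,\rho^*)=0$.

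*The preliminary estimator.* Write $\delta_j=\hat\rho_j-\rho_j^*$. The functions $G(\psi,\rho^*)$ are Lipschitz in the finite-dimensional parameter $\psi$, with constant $\bar G$. Hence
$$E\sup_\psi|(\mathbb P_1-P)G(\psi,\rho^*)|\lesssim n^{-1/2}$$
by van der Vaart (1998, Example 19.7 and Corollary 19.35). Replacing $\rho^*$ by $\hat\rho$ changes $\mathbb P_1G$ by at most a constant times $\max_j\|\delta_j\|_0\,\mathbb P_1\bar G$. Assumption 4(c) and (8) therefore give
$$e_n=|\tilde\psi-\psi^*|+\max_j\|\delta_j\|_k=o_p(n^{-1/4}),\qquad\hat J-J=o_p(n^{-1/4}).$$

*The estimated bridge.* Fix $j$ and one coordinate $y$ of $y_j(\psi^*,\rho^*)$. For $m=(m_I)$ write $\|m\|=\max_I\|m_I\|_{\mathcal M}$. Let $\Delta_n(m)$ be the first term of (6), and put
$$\Delta(m)=\sum_I\sup_{\|f\|_{\mathcal H}\le1}\big|Q_j[1(t\in I)\{y-m_I(D,Z)\}f(L)]\big|.$$
By (S6), replacing $\hat y$ by $y$ changes $\Delta_n$ by $O_p(e_n)$, uniformly in $m$.

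Put $b_I=\int_I(1+|y_t|)\,dR_j$, so that $\sum_Ib_I\lesssim\bar G$. By Lemma S1, the remaining sampling error is at most $1+\|m\|$ times a variable whose mean is of order
$$n^{-1/2}\sum_I(Eb_I^2)^{1/2}\le n^{-1/2}\lceil n^{1/3}\rceil^{1/2}\Big\{E\Big(\sum_Ib_I\Big)^2\Big\}^{1/2}\lesssim n^{-1/3}.$$
Hence, uniformly in $m$,
$$|\Delta_n(m)-\Delta(m)|\le(1+\|m\|)\,o_p(n^{-1/4}).\tag{S7}$$

Theorem 1, with $\tau$ the interval containing $t$, supplies $m^\circ$ with $\Delta(m^\circ)=0$ and $\|m^\circ\|\le\kappa_5$. Compare the criterion (6) at $\hat m$ and at $m^\circ$, and apply (S7). This gives
$$\|\hat m\|\le\kappa_5+o_p(1),\qquad\Delta(\hat m)=O_p(n^{-1/4}).$$

Choose a point $t_I$ in each interval. On $I$, the function $\delta_j(t,l)$ differs from $\delta_j(t_I,l)$ by at most $n^{-1/3}\|\delta_j\|_1$. Also $\|\delta_j(t_I,\cdot)\|_{\mathcal H}\lesssim\|\delta_j\|_k$. Therefore
$$|Q_j\{(y-\hat m)\delta_j\}|\lesssim\|\delta_j\|_k\{\Delta(\hat m)+n^{-1/3}(1+\|\hat m\|)\}=o_p(n^{-1/2}).\tag{S8}$$

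*The expansion.* Condition on the first half of the sample. Work on the event, of probability tending to one, that $e_n\le1$ and all the fitted bridges have norm at most $\kappa_5+1$.

Put $\Phi^\circ=\Phi(\psi^*,\rho^*,\hat m)$. The processes $\hat m_j(t,D_t,Z_t)$ are bounded and predictable, so $P\Phi^\circ=0$. Moreover $|\Phi^\circ|\lesssim\bar G$ and $|\hat\Phi-\Phi^\circ|\lesssim e_n\bar G$. Chebyshev's inequality gives $(\mathbb P_2-P)(\hat\Phi-\Phi^\circ)=o_p(n^{-1/2})$. Taylor's formula and (S6) give
$$P\hat\Phi=J(\tilde\psi-\psi^*)+\sum_jQ_j\{(y_j-\hat m_j)\delta_j\}+O(e_n^2).$$
By (S8), it follows that
$$\mathbb P_2\hat\Phi=\mathbb P_2\Phi^\circ+J(\tilde\psi-\psi^*)+o_p(n^{-1/2}).$$
Assumption 4(c) implies $\|J^{-1}\|\le B$. Substituting into Step 4, and using $(\hat J-J)(\tilde\psi-\psi^*)=o_p(n^{-1/2})$, proves (7).

Conditionally on the first half, $\mathbb P_2\Phi^\circ$ averages independent centred variables with bounded fourth moments. Under the variance condition, their covariance matrix has eigenvalues bounded away from zero and infinity, so Lyapunov's theorem applies. Finally, $\mathbb P_2(\hat\Phi\hat\Phi^{\mathrm T})-P(\Phi^\circ\Phi^{\circ\mathrm T})=o_p(1)$ by the same bounds. Slutsky's lemma completes the proof. ∎

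## S7 Proof of Corollary 1

As in §S4, the process
$$\Lambda'(u)=\{1-N_1(u)-N_3(u)\}\prod_{\text{visits on treatment }v\in(0,u]}\{1+\rho_1^*(v,L_v)+\rho_3^*(v,L_v)\}$$
is a martingale starting at one. By consistency, $G(\psi,\rho^*)=1(T^{(1)}>t_0)\Lambda'(t_0)-\psi$. Hence, for every bounded $m$,
$$E\{\Phi(\psi,\rho^*,m)\mid\mathcal F_0\}=1(T^{(1)}>t_0)-\psi.$$
This gives unbiasedness, Assumption 4(c), and the variance bound $\operatorname{var}\Phi\ge\psi^*(1-\psi^*)$. The envelope (S6) holds for (10), so §S6 applies. ∎

## S8 Proof of Proposition 1

*A reference law.* Define a law $P^0$ under which visits, discontinuation and censoring are generated by independent Poisson processes of rate one, independent of the initial draws. Omit the last if there is no censoring. Write $\xi,\zeta$ for the paths indexed by the first point of the discontinuation process. Under $P^0$, the intercept $b$ is independent of all other draws and of all event times, including $T$.

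By the likelihood formula for counting processes, the actual law of the initial draws and the events up to $X$ has a density $\Omega$ with respect to $P^0$. It is the product of the intensities at the event times, multiplied by
$$\exp\Big[-\int_0^{\min(X,1)}\{(\nu-1)+A_u(\lambda_V-1)+(\lambda_C-1)\}\,du\Big],$$
with the last term omitted if there is no censoring.

Fix a treatment state $a$, and let $H_t=\{X\ge t,A_t=a\}$. Then $P^0(H_t)\gtrsim t$. Mecke's formula expresses a sum over Poisson points as an integral with one point inserted. It gives
$$Q(y)=\int_0^1E^0\{1(H_t)\,\Omega\,y_t\}\,dt,$$
where a visit is inserted at $t$. Under $P^0$, the gap $D_t$ is the minimum of $t$ and a unit exponential variable, and is independent of $H_t$.

Write $\bar E$ for expectation, with the inserted visit, given $H_t$ and $D_t=d$. The number $N$ of points of the visit process is stochastically at most two plus a unit Poisson variable, and is independent of the other draws. Given the two Poisson processes for discontinuation and censoring, the event $\{T\ge t\}$ contains $\{U>u_0\}$. Hence the moment bounds of the proposition also hold under $\bar E$, and $\bar E1(\zeta_t=z)\gtrsim1$.

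*A change of variables.* Replace $b$ by $x=\operatorname{expit}(b+\xi_t)$. Define, coordinatewise,
$$\phi(x,\theta)=\frac{xe^\theta}{1-x+xe^\theta}.$$
The continuous part of $L_u$ is then $\phi(x,\xi_u-\xi_t)$. Given the other variables, the density of $x$ is the product of the coordinates of $\partial_x\phi(x,-\xi_t)$.

On $[0,1]$ we have $\partial_x\phi\ge e^{-|\theta|}$. The $x$-derivatives of $\phi$ up to order $s+1$ are $\lesssim e^{\kappa|\theta|}$ for some $\kappa$. Since $\partial_\theta\phi=\phi(1-\phi)$, integrating along the segment from 0 to $\theta$ gives, for $1\le i\le s$ and a larger $\kappa$,
$$\|f\circ\phi(\cdot,\theta)\|_i\lesssim e^{\kappa|\theta|}\|f\|_i,\qquad\|f\circ\phi(\cdot,\theta)-f\|_{i-1}\lesssim|\theta|e^{\kappa|\theta|}\|f\|_i.\tag{S9}$$

For $l=(x,z)$, let $\omega(l)$ be the product of $\Omega$, the density of $x$, and $1(\zeta_t=z)$. Put $\Theta=\kappa^{N+1}e^{\kappa\|\xi\|_\infty}$. For $\kappa$ large enough,
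$$\|\omega\|_s\le\Theta,\qquad\omega(l)\ge\Theta^{-1}1(\zeta_t=z).$$
So $\bar\omega=\bar E\omega$ satisfies $\|\bar\omega\|_s\lesssim1$. By the Cauchy–Schwarz inequality, $\bar\omega\ge\{\bar E1(\zeta_t=z)\}^2/\bar E\Theta\gtrsim1$.

*Verification.* Under $Q$, the triple $(t,D,L)$ has density $P^0(H_t)\,\bar\omega(l)$ with respect to $dt$, the $P^0$-law of $D_t$, and $dl$. This proves Assumption 2(a,b). Next,
$$K_{t,d}f(l)=\bar E\big[\omega(l)\,f\{\phi(x,\xi_{t-d}-\xi_t),\zeta_{t-d}\}\big]\big/\bar\omega(l).$$
Assumption 2(c) follows from (S9) and (9), on treating the event $\{\zeta_{t-d}\ne\zeta_t\}$ separately.

Finally, each coordinate $y$ of $y_j$ is a polynomial in the odds at the visits, with coefficients free of $x$. After enlarging $\kappa$, we have $\|\omega y\|_s\le\Theta(1+T)$, and $T\le U+1$. The regression of $y$ on $(t,L)$ is the ratio of the averages over $d$ of $\bar E(\omega y)$ and $\bar\omega$. This proves Assumption 4(b), and the same argument covers (10). ∎

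## S9 Proof of Theorem 5

*The null law.* Under $P_0$, let $L_t\equiv b$, where $b$ is now a fair Bernoulli variable. Let $T=U$ be an independent unit exponential variable, and let the discontinuation hazard be $\lambda=1+b$.

We describe the same law in terms of $U_\varepsilon=T+\varepsilon V$. Put $\lambda'=\lambda-\varepsilon$ and $\bar t(u)=\min\{u/(1+\varepsilon),1\}$. Given $b$, discontinuation at $v<\bar t(u)$ with $U_\varepsilon=u$ has density $\lambda e^{-u-\lambda'v}$. No discontinuation with $U_\varepsilon=u$ has density $a(u)e^{-u-\lambda'\bar t(u)}$, where $a(u)=(1+\varepsilon)^{-1}$ for $u<1+\varepsilon$ and $a(u)=1$ otherwise.

Thus $U_\varepsilon$ has density $e^{-u}\{1+O(\varepsilon)\}$ given $b$. Given $b$ and $U_\varepsilon=u$, the discontinuation hazard on $(0,\bar t(u))$ is
$$h_b(t,u)=\frac{\lambda}{\lambda/\lambda'+\{a(u)-\lambda/\lambda'\}e^{-\lambda'\{\bar t(u)-t\}}}.$$
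Use this formula for all $t\in[0,1]$. For small $\varepsilon$ there is a constant $\kappa_6$ with
$$|h_b-\lambda|+|\partial_th_b|\le\kappa_6\varepsilon.$$

*The alternative.* Under $P_\varepsilon$, give $(b,U)$ the law that $(b,U_\varepsilon)$ has under $P_0$. Set $\lambda_V(0)=1-\kappa_6\varepsilon$ and $\lambda_V(1)=2+\kappa_6\varepsilon$. Put
$$\eta=\varepsilon^{1/\alpha},\qquad\chi(t)=\min\{1,\operatorname{dist}(t,\text{grid})/\eta\},\qquad p(t)=\chi(t)\,\frac{h_b(t,U)-\lambda_V(b)}{\lambda_V(1-b)-\lambda_V(b)}.$$
Then $0\le p\lesssim\varepsilon$. The total variation of $p$ is $\lesssim\varepsilon$, and its Lipschitz constant is $\lesssim\varepsilon/\eta$.

Draw an independent uniform variable $W$. Let $L_t=1-b$ when the fractional part of $W+\varepsilon t/\eta$ is less than $p(t)$, and $L_t=b$ otherwise, taking the left-continuous version. Generate discontinuation with hazard $\lambda_V(L_t)$, and solve $U=T+\varepsilon V$ for $T$.

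*Part (i).* Given $(b,U)$, the event $\{L_t\ne b\}$ corresponds to an arc of values of $W$. The arc has length $p(t)$ and moves at speed $\varepsilon/\eta$. Hence
$$P_\varepsilon(L_t\ne L_u)\lesssim\varepsilon\min(1,|t-u|/\eta)\le|t-u|^\alpha.$$
The other conditions of Proposition 1 hold with $q=0$, uniformly for small $\varepsilon$. The odds are constant in time, which gives Assumption 4(a). Assumption 4(c) follows from (5), because with probability bounded below $V=1$ and a visit falls in $(0,1/2]$.

*Part (ii).* Let $I_t$ be the time spent in state $1-b$ up to $t$. Over each period of length $\eta/\varepsilon$, the increments of both $I_t$ and $\int_0^tp$ lie between $\eta/\varepsilon$ times the infimum and the supremum of $p$ on that period. An incomplete period contributes at most $(\eta/\varepsilon)\sup p$. Summing, and using the bound on the variation of $p$, gives
$$\Big|I_t-\int_0^tp\Big|\lesssim\eta\quad\text{for every }W.$$

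The probability of not having discontinued by $t$ therefore depends on $W$ only through a factor $1+O(\eta)$. So the discontinuation hazard under $P_\varepsilon$, given $(b,U)$ alone, is
$$h'(t)=\lambda_V(b)+\{\lambda_V(1-b)-\lambda_V(b)\}\,p(t)\{1+O(\eta)\}.$$
It differs from $h_b(t,U)$ by $O(\varepsilon\eta)$ where $\chi=1$. On the remaining set, of length $O(\eta)$, it differs by $O(\varepsilon)$.

Since $p$ vanishes on the grid, every recorded value equals $b$ almost surely. Under both laws, the data are thus the same function of $b$, the variable $T+\varepsilon V$, and the discontinuation time truncated at $\bar t$. The first two have the same joint law under $P_0$ and $P_\varepsilon$. The Kullback–Leibler divergence between the observed-data laws is therefore at most
$$E\int_0^1\Big(h_b\log\frac{h_b}{h'}-h_b+h'\Big)dt\le E\int_0^1\frac{(h_b-h')^2}{h'}\,dt\lesssim\varepsilon^2\eta=\varepsilon^{2+1/\alpha}.$$

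Take $\varepsilon$ to be a small multiple of $n^{-\alpha/(2\alpha+1)}$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Their parameters differ by $\log(1+\varepsilon)$. Every estimator then errs by at least half this amount, with probability at least $1/4$, under one of them.

*Dependence on the whole past.* Fix a small $\varepsilon>0$, keep the law of $(b,U)$, and now let $\eta\in(0,1/2)$ be arbitrary. Put $L_t=1-b$ on $(\eta e^{-U},\eta e^{-U}+\eta^2]$ and $L_t=b$ elsewhere. The variable $e^{-U}$ has a bounded density, so
$$P(L_t\ne L_u)\lesssim\min(\eta^2,|t-u|)/\eta\le|t-u|^{1/2}.$$

Let the discontinuation hazard be $1+b$ up to time $2\eta$ and $h_b(t,U)$ afterwards. The path up to $2\eta$ determines $(b,U)$, so this hazard is a function of the covariate history. No unmeasured confounding given that history therefore holds, with $e^{\psi^*}=1+\varepsilon$.

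The observed data can be coupled to equal those under $P_0$ unless a visit or a discontinuation occurs before $2\eta$. This has probability $O(\eta)$. Taking $\eta=n^{-2}$ makes the total variation distance between the two laws of the sample tend to zero, while their parameters stay $\log(1+\varepsilon)$ apart. ∎
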